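\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}

\title{Optimal Subgroup Discovery Without a Partition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem in subgroup discovery is to find, among regions of probability at least $\alpha$, the one whose target distribution has the largest Kullback--Leibler divergence from the population. Yang et al.\ (2026) showed that if the conditional law of the target takes finitely many values, an optimum consists of whole atoms and at most one fractional atom. They left the misspecified case open. We remove the finiteness assumption: every optimum has this form and is a superlevel set of its own expected log-likelihood ratio, and an optimum exists whenever conditional densities do. We then resolve the misspecification question. Replacing the atoms by the cells of an arbitrary partition lowers the square root of the optimal divergence by at most $\sqrt{\kappa(\alpha)\varepsilon/\alpha}$. Here $\varepsilon$ is the information about the target that the partition discards, and $\kappa(\alpha)\le 1+\frac12\log(1/\alpha)$ is an explicit constant, which is the best possible for every $\alpha\le 1/40$. Finally, a single nested sequence of subgroups, each with at most one fractional atom, is within a universal constant factor of the optimum at all thresholds $\alpha\le1/2$ simultaneously.
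\end{abstract}

\section{Introduction}

Subgroup discovery looks for parts of a population in which a target variable behaves unusually. In hospital records, for instance, the length of stay of elderly patients with a certain diagnosis may be distributed very differently from that of all patients.

Formally, let $X\in\cX$ be the features and $Y\in\cY$ the target. A subgroup is a measurable set $Q\subseteq\cX$ with positive \emph{support} $P(X\in Q)$. Its \emph{deviation}, and the best deviation available at support threshold $\alpha\in(0,1)$, are
\[
d(Q)=\KL\big(P(Y\mid X\in Q)\,\|\,P(Y)\big),\qquad
F(\alpha)=\sup\{d(Q):P(X\in Q)\ge\alpha\}.
\]
The function $F$ describes the deviation--support Pareto front.

\textbf{The known structure theorem.}
Yang et al.~\cite{yang} assume that $\cX$ splits into finitely many divisible \emph{atoms}, on each of which $P(Y\mid X=x)$ is constant. Their main theorem states that $F(\alpha)$ is then attained by a union of whole atoms and part of at most one more. If the atoms have distinct laws, all optimal subgroups are of this form.

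\textbf{Research gap.}
The partition model already fails for linear regression with Gaussian noise and a continuous feature. When it fails, the theorem gives no guarantee for subgroups built from a learned partition, and \cite{yang} lists such a guarantee as an open problem. Even when the model holds, the theorem does not say which atoms are selected, or how the selections at different thresholds are related.

\textbf{Our approach.}
We study a subgroup through its posterior $y\mapsto P(X\in Q\mid Y=y)$. This function is bounded and is linear in the indicator of $Q$, whatever the distribution. Linearizing the deviation gives the structure of the optimum, and pointwise inequalities between posteriors give the quantitative results.

\textbf{Contributions.}
\begin{itemize}
\item We prove the structure theorem without the partition model, for arbitrary targets, and identify the selected atoms by a threshold rule (Theorem~\ref{thm:main}).
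\item We bound the loss from using the cells of \emph{any} partition as atoms, with the optimal constant for every $\alpha\le1/40$ (Theorem~\ref{thm:robust}). A companion bound covers estimated conditional densities (Theorem~\ref{thm:plugin}).
\item We show that, at the price of a universal constant factor, the subgroups for all $\alpha\le1/2$ can be chosen nested. This factor must be at least $(3+\sqrt5)/2$ (Theorem~\ref{thm:nested}).
\end{itemize}

\section{Related work}

The closest work is \cite{yang}, from which we take the problem and the form ``whole atoms plus one fractional atom''. An earlier paper uses the partition model for treatment effects \cite{causal}. Reeve et al.~\cite{reeve} study a different task, the selection of a region where a regression function exceeds a given level.

It is classical that partitions optimizing a convex criterion are cut out by hyperplanes in the space of conditional laws. See Chou~\cite{chou} and Burshtein et al.~\cite{burshtein}, and Nguyen and Nguyen~\cite{nguyen} for finite alphabets with a penalty on the cell probabilities. Related convexity arguments appear in subset scanning \cite{neill} and subgroup discovery \cite{mampaey}, and Tsitsiklis~\cite{tsitsiklis} obtains optimal quantizers by compactness. Theorem~\ref{thm:main} builds on these ideas. It adds a hard support constraint, infinite-dimensional families of target laws, and the fact that only one atom can be split.

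KL divergence and squared Hellinger distance are comparable up to the logarithm of a bound on the likelihood ratio \cite{birge}. Applied directly here, that comparison loses a factor of order $\log(1/\alpha)$ even for a perfect partition. The loss in Theorem~\ref{thm:robust} instead vanishes with the misspecification.

Nested subgroups are produced by peeling heuristics such as PRIM \cite{prim}. Guarantees for nested solutions are the subject of incremental maximization \cite{bernstein,disser}, from which we borrow the use of optimal solutions at geometrically spaced sizes. Those guarantees assume a monotone objective. Deviation is not monotone, even when weighted by support, because the deviations of two subgroups can cancel in their union. To our knowledge, Theorems~\ref{thm:robust} and~\ref{thm:nested} have no earlier counterpart.

\section{Theory}

Let $\cX$ be any measurable space and $\cY$ a standard Borel space. Write $\mu$ and $\nu$ for the laws of $X$ and $Y$, $K_x$ for the law of $Y$ given $X=x$, and $P_Q$ for its law given $X\in Q$. Logarithms are natural, and subsets of $\cX$ are identified when they differ by a $\mu$-null set. A subgroup is \emph{optimal at $\alpha$} if $\mu(Q)\ge\alpha$ and $d(Q)=F(\alpha)$. Proofs are in Appendix~\ref{app:proofs}, and the examples showing sharpness are in Appendix~\ref{app:lower}.

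\textbf{Subgroups under arbitrary distributions.}
Atoms can be defined without a generative model.

\begin{definition}[Atoms and Regular Subgroups]
An \emph{atom} is a level set of $x\mapsto K_x$. A set is \emph{whole} if it equals $\{x:K_x\in B\}$ for a Borel set $B$ of probability laws. A set is \emph{regular} if it is the union of a whole set and a measurable subset of one atom. The atoms are \emph{divisible} if each atom $S$ has subsets of every mass in $[0,\mu(S)]$.
\end{definition}

There may be uncountably many atoms. Divisibility is assumed in \cite{yang} as well. It is automatic if $\mu$ is \emph{diffuse}, meaning nonatomic in the sense of measure theory, as when one feature has a continuous distribution. The \emph{score} of a subgroup $Q$ is the function
\[
s_Q(x)=\int\log\frac{dP_Q}{d\nu}\,dK_x\ \in[-\infty,\infty),
\]
which is constant on each atom.

\begin{theorem}[Structure of Optimal Subgroups Without a Partition Model]\label{thm:main}
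Assume only that the atoms are divisible, and let $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For every subgroup of support at least $\alpha$, some regular subgroup of support exactly $\alpha$ has at least the same deviation.
\item If the laws $K_x$ have densities with respect to a common $\sigma$-finite measure, an optimal subgroup exists.
\item Every optimal subgroup $Q$ is regular. More precisely, for some $t\in[-\infty,\infty)$,
\[
\{s_Q>t\}\subseteq Q\subseteq\{s_Q\ge t\},
\]
and if both inclusions are strict, then $\{s_Q=t\}$ is a single atom. If $\mu(Q)>\alpha$, then $Q$ lies inside a single atom.
\end{enumerate}
\end{theorem}

In the partition model, $\nu$ dominates every $K_x$, so (ii) applies. Our atoms are then unions of generating cells with equal laws. A piece of such a union can be traded for whole cells and one fractional cell of the same total mass. Theorem~\ref{thm:main} therefore contains both the main theorem of \cite{yang} and its necessity corollary. The density assumption in (ii) cannot be dropped (Appendix~\ref{app:nonexist}).

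\textbf{Subgroups from a misspecified partition.}
In practice one works with a finite partition $\cS=\{S_1,\dots,S_m\}$ into cells of positive mass, such as the leaves of a tree, and the cells are not homogeneous. Let $S(x)$ be the cell containing $x$. The information that $\cS$ discards is
\[
\varepsilon(\cS)=I(X;Y\mid S(X))=\int\KL(K_x\,\|\,P_{S(x)})\,d\mu(x).
\]
This is also the excess log loss of the best predictor that is constant on cells. Let $F_\cS(\alpha)$ be the supremum of the true deviation over subgroups of support at least $\alpha$ that consist of entire cells and part of at most one more cell. Put
\[
\phi(t)=t\log t-t+1,\qquad \kl(u\|w)=w\,\phi\Big(\frac uw\Big)+(1-w)\,\phi\Big(\frac{1-u}{1-w}\Big),
\]
so that $\kl$ is the divergence between Bernoulli laws, and define
\begin{equation}\label{eq:kappa}
\kappa(\alpha)=\sup_{u,w\in(0,1),\ u\ne w}\ \frac{\alpha\big(\sqrt{\phi(u/\alpha)}-\sqrt{\phi(w/\alpha)}\,\big)_+^2}{\kl(u\|w)} .
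\end{equation}

\begin{theorem}[Main Result: Sharp Structure Theorem for Every Partition]\label{thm:robust}
Let $\mu$ be diffuse. For every finite partition $\cS$ and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:robust}
0\le\sqrt{F(\alpha)}-\sqrt{F_\cS(\alpha)}\le\sqrt{\frac{\kappa(\alpha)\,\varepsilon(\cS)}{\alpha}} .
\end{equation}
Moreover, $\kappa(\alpha)\le1+\frac12\log(1/\alpha)$, and $\kappa(\alpha)\sim\frac12\log(1/\alpha)$ as $\alpha\to0$. For each $\alpha\le1/40$, inequality~\eqref{eq:robust} is false with any smaller constant in place of $\kappa(\alpha)$, even for binary targets.
\end{theorem}

The partition model is the case $\varepsilon(\cS)=0$, where \eqref{eq:robust} gives $F_\cS=F$. The bound involves neither the number of cells nor the dimension of the target. For example, let $Y=f(X)+\mathcal N(0,\sigma^2)$ with independent noise and a $\Lambda$-Lipschitz $f$, and let the cells have diameter at most $h$. Predicting with one Gaussian per cell shows that $\varepsilon(\cS)\le\Lambda^2h^2/(2\sigma^2)$. The loss in \eqref{eq:robust} is then at most $(\Lambda h/\sigma)\sqrt{\kappa(\alpha)/(2\alpha)}$.

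\textbf{One family of subgroups for all thresholds.}
The score in Theorem~\ref{thm:main} depends on $\alpha$, and optimal subgroups at different thresholds can be disjoint. An analyst may prefer a single ranking of the population, so that raising the threshold only adds members. Such a ranking always exists up to a bounded loss.

\begin{theorem}[Nested Near-Optimal Subgroups]\label{thm:nested}
There is a universal constant $C$ with the following property. Whenever $\mu$ is diffuse, there are regular subgroups $W_1\supseteq W_2\supseteq\cdots$ such that for every $\alpha\in(0,1/2]$, some $j$ satisfies
\[
\mu(W_j)\ge\alpha\qquad\text{and}\qquad d(W_j)\ge F(\alpha)/C .
\]
One can take $C=800^2$. No $C<(3+\sqrt5)/2$ works, even with three atoms, a binary target, and arbitrary nested families of subgroups.
\end{theorem}

We have not optimized $C$. The content of the theorem is that $C$ does not depend on the distribution, the number of atoms, or how small $\alpha$ is.

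\begin{remark}[Thresholds Close to One]\label{rem:large}
Some upper limit on $\alpha$ is necessary. With the range $\alpha\in(0,1)$, no constant works for nested families of regular subgroups (Appendix~\ref{app:nestedlower}).
\end{remark}

\section{Learning near-optimal subgroups from an estimated model}

The method of \cite{yang} fits a partition model and then selects cells from it. We give a guarantee for each step.

\textbf{Step 1: Estimating the conditional laws.}
Let $\hat K_x$ be any estimate of $K_x$. Let $\hat P$ be the joint law with marginal $\mu$ and conditionals $\hat K_x$, and let $\hat d$ be the deviation computed under $\hat P$. Write $H^2=\int(\sqrt{dP}-\sqrt{d\hat P})^2$. By the standard inequality $H^2\le\KL(P\|\hat P)$, this is at most the excess log loss of the estimate.

\begin{theorem}[Regret of the Plug-in Subgroup]\label{thm:plugin}
Let $\Delta=H\sqrt{(3+\log(1/\alpha))/\alpha}$. Every subgroup $Q$ with $\mu(Q)\ge\alpha$ satisfies $|\sqrt{d(Q)}-\sqrt{\hat d(Q)}|\le\Delta$. Hence every $\hat Q$ that is optimal at $\alpha$ under $\hat P$ satisfies
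\[
\sqrt{d(\hat Q)}\ge\sqrt{F(\alpha)}-2\Delta .
\]
\end{theorem}

For a fitted partition model, the guarantee holds whichever piece of the fractional cell is returned.

\textbf{Step 2: Selecting atoms.}
With $m$ atoms there are $m2^{m-1}$ ways to choose the whole atoms $\mathcal I$ and the fractional atom $k$. Standard zonotope counting, as used in convex combinatorial optimization \cite{onn}, shortens this list.

\begin{proposition}[A Short List of Candidates]\label{prop:list}
Suppose there are $m\ge2$ divisible atoms $S_1,\dots,S_m$ of positive mass, whose laws have an affine span of dimension $r$. There is a list of at most $2m\sum_{l=0}^{r-1}\binom{m-2}{l}$ pairs $(\mathcal I,k)$, independent of $\alpha$, with the following property. At every $\alpha$, some optimal subgroup equals $\bigcup_{i\in\mathcal I}S_i\cup S_k'$ for a listed pair and some $S_k'\subseteq S_k$.
\end{proposition}

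For $B$ classes, or histograms on $B$ common bins, we have $r\le B-1$, so the list has $O(m^{B-1})$ entries for fixed $B$. The NP-hard instances of \cite{yang} have $r=m-1$.

\section{Conclusion}

The form ``whole atoms plus one fractional atom'' does not depend on a partition model. It holds exactly for the atoms of the distribution, and it holds for any other partition up to a loss governed by the information that partition discards. Up to a constant factor, subgroups of this form can also be chosen nested.

\textbf{Limitations and future work.}
Our results concern population quantities, and Theorem~\ref{thm:plugin} treats the feature distribution as known. We report no experiments. We have not determined the best constant in \eqref{eq:robust} for $\alpha>1/40$. Theorem~\ref{thm:nested} is an existence result: its proof uses near-optimal sets at every scale, and its upper and lower constants are far apart.

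\appendix

\section{Proofs of main theorems}\label{app:proofs}

\subsection{Weights and rounding}

A \emph{weight} is a measurable function $q:\cX\to[0,1]$ with mass $|q|=\int q\,d\mu>0$. We identify sets with their indicators. Put
\[
P_q=\frac1{|q|}\int q(x)K_x\,d\mu(x),\qquad Tq(y)=\mathbb E[q(X)\mid Y=y]\in[0,1].
\]
Then $dP_q/d\nu=Tq/|q|$, so
\[
d(q):=\KL(P_q\|\nu)=\int\phi(Tq/|q|)\,d\nu\le\log(1/|q|).
\]
Scaling $q$ changes neither $P_q$ nor $d(q)$. The score $s_q(x)=\int\log(Tq/|q|)\,dK_x$ is a Borel function of $K_x$ and is bounded above.

For any weight $q'$, Tonelli's theorem gives $|q'|^{-1}\int q's_q\,d\mu=\int\log(dP_q/d\nu)\,dP_{q'}$, with the convention $0\cdot\infty=0$. If this quantity is finite, then $P_{q'}\ll P_q$ and
\begin{equation}\label{eq:identity}
d(q')=\frac1{|q'|}\int q's_q\,d\mu+\KL(P_{q'}\|P_q).
\end{equation}
For $q'=q$ the quantity equals $d(q)$. In particular, $qs_q$ is integrable and $q=0$ almost everywhere on $\{s_q=-\infty\}$.

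The next lemma combines \eqref{eq:identity} with the Neyman--Pearson argument.

\begin{lemma}[Rounding]\label{lem:round}
Let $U,D$ be disjoint measurable sets and $q$ a weight with $1_U\le q\le1_{U\cup D}$. Suppose that (a) $U,D$ are whole and the atoms are divisible, or (b) $\mu$ is diffuse. Then there is a set $Q$ with $U\subseteq Q\subseteq U\cup D$, $\mu(Q)=|q|$ and $d(Q)\ge d(q)$. In case (a), $Q$ can be taken regular.
\end{lemma}

\begin{proof}
Let $s=s_q$, $b=\int_Dq\,d\mu$ and $t=\inf\{r\in\mathbb R:\mu(D\cap\{s>r\})\le b\}$. Then $t<\infty$ and $\mu(D\cap\{s>t\})\le b$. If $t=-\infty$, then, since $q$ vanishes on $\{s=-\infty\}$, it must be the indicator of $U\cup(D\cap\{s>-\infty\})$. We take this set as $Q$. It is whole in case (a).

If $t$ is finite, then $\mu(D\cap\{s\ge t\})\ge b$. We need a subset $E$ of $Z=D\cap\{s=t\}$ with mass $c=b-\mu(D\cap\{s>t\})\in[0,\mu(Z)]$. In case (b), it exists because $\mu$ is diffuse. In case (a), $Z$ is whole. The laws on $\cY$ form a standard Borel space, so they admit a Borel injection $\iota$ into $[0,1]$. Choose $r$ with
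\[
\mu(Z\cap\{\iota(K_x)<r\})\le c\le\mu(Z\cap\{\iota(K_x)\le r\}).
\]
The set $Z\cap\{\iota(K_x)=r\}$ is empty or an atom. Adding a suitable part of it to $Z\cap\{\iota(K_x)<r\}$ gives a regular $E$ of mass $c$.

Set $Q=U\cup(D\cap\{s>t\})\cup E$. Then $\mu(Q)=|q|$, the function $s$ is integrable on $Q$, and $(1_Q-q)(s-t)\ge0$ almost everywhere. Integrating gives $\int_Qs\,d\mu\ge\int qs\,d\mu=|q|d(q)$. Now \eqref{eq:identity} gives $d(Q)\ge d(q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Part (i).}
For a weight $q$ with $|q|\ge\alpha$, apply Lemma~\ref{lem:round}(a) to $\alpha q/|q|$ with $U=\emptyset$ and $D=\cX$. This proves (i). It also shows that
\begin{equation}\label{eq:relax}
d(q)\le F(\alpha)\quad\text{for every weight with }|q|\ge\alpha.
\end{equation}

\textbf{Part (ii).}
Take weights $q_n$ of mass $\alpha$ with $d(q_n)\to F(\alpha)$. A subsequence converges weakly in $L^2(\mu)$ to a weight $q$ of mass $\alpha$. Since the $q_n$ are uniformly bounded, $\int q_ng\,d\mu\to\int qg\,d\mu$ along this subsequence for every $g\in L^1(\mu)$.

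As $\cY$ is standard Borel, the densities $k(x,y)$ of the $K_x$ can be chosen jointly measurable. For $\nu$-almost every $y$ we have $0<\int k(x,y)\,d\mu(x)<\infty$, and hence
\[
Tq_n(y)=\frac{\int q_n(x)k(x,y)\,d\mu(x)}{\int k(x,y)\,d\mu(x)}\longrightarrow Tq(y).
\]
The function $\phi$ is bounded and continuous on $[0,1/\alpha]$, so $d(q)=F(\alpha)$ by dominated convergence. Lemma~\ref{lem:round}(a) turns $q$ into an optimal subgroup.

\textbf{Part (iii).}
Let $Q$ be optimal and $s=s_Q$. Take $A\subseteq Q$ and $B\subseteq\cX\setminus Q$ of positive mass. Write $\bar s_A,\bar s_B$ for the averages of $s$ over them, and note that $\bar s_A$ is finite. We claim that
\begin{equation}\label{eq:swap}
\bar s_B\ge\bar s_A\quad\Longrightarrow\quad\bar s_B=\bar s_A\ \text{ and }\ P_A=P_B .
\end{equation}
Indeed, for small $\eta>0$, the function $q=1_Q-\eta1_A/\mu(A)+\eta1_B/\mu(B)$ is a weight of mass $\mu(Q)$. By \eqref{eq:identity} and \eqref{eq:relax},
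\[
0\ge d(q)-d(Q)=\frac{\eta}{\mu(Q)}(\bar s_B-\bar s_A)+\KL(P_q\|P_Q).
\]
Both terms are nonnegative, so both vanish. Since $P_q-P_Q=\eta(P_B-P_A)/\mu(Q)$, the claim follows.

Let $t$ be the essential infimum of $s$ on $Q$, so that $Q\subseteq\{s\ge t\}$. If $\{s>t\}\setminus Q$ had positive mass, then for some real $r>t$ so would both $B=\{s>r\}\setminus Q$ and $A=Q\cap\{s<r\}$. This contradicts \eqref{eq:swap}. Hence $\{s>t\}\subseteq Q$.

If either inclusion is an equality, $Q$ is whole. Otherwise $Z=\{s=t\}$ meets both $Q$ and its complement in positive mass. By \eqref{eq:swap}, $P_A=P_B$ for all $A\subseteq Z\cap Q$ and $B\subseteq Z\setminus Q$ of positive mass. Call this common law $K$. Then $\int_A(K_x(E)-K(E))\,d\mu=0$ for all measurable $A\subseteq Z$ and all Borel $E\subseteq\cY$. Letting $E$ run over a countable generating algebra gives $K_x=K$ almost everywhere on $Z$. As $s$ is constant on atoms, $Z$ is a single atom, and $Q$ is regular.

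Finally, suppose $\mu(Q)>\alpha$, and let $A\subseteq Q$ have positive mass. For small $\eta>0$, the weights $q_1=1_Q-\eta1_A$ and $q_2=(1-\eta)1_Q+\eta1_A$ have mass at least $\alpha$. Their sum is $(2-\eta)1_Q$, so $P_Q$ is a proper mixture of $P_{q_1}$ and $P_{q_2}$. Strict convexity of $\phi$ and \eqref{eq:relax} force $P_{q_1}=P_Q$, that is, $P_A=P_Q$. As above, $K_x=P_Q$ almost everywhere on $Q$. \qed

\subsection{Two scalar lemmas}

Let $R(t)=t\log^2t/\phi(t)$ for $t>0$, with $R(1)=2$. For $t\neq1$,
\begin{equation}\label{eq:deriv}
\Big|\frac{d}{dt}\sqrt{\phi(t)}\Big|=\sqrt{\frac{R(t)}{4t}} .
\end{equation}

\begin{lemma}\label{lem:R}
The function $R$ is increasing. For $t\ge1$ we have $\log t\le R(t)\le2+\log t$. For $t\ge b\ge1$ we have $R(t)\le b^{1/3}R(t/b)$.
\end{lemma}

\begin{proof}
With $\ell=\log t$,
\[
\frac1{R(t)}=\frac{\ell-1+e^{-\ell}}{\ell^2}=\int_0^1(1-z)e^{-z\ell}\,dz,
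\]
which decreases in $\ell$. The lower bound follows from $\phi(t)\le t\log t$ for $t\ge1$. The upper bound amounts to $\ell-2+(2+\ell)e^{-\ell}\ge0$. The left side vanishes at $0$ and has derivative $1-(1+\ell)e^{-\ell}\ge0$.

The derivative of $\log R(e^\ell)$ is the mean of $z$ under the density proportional to $(1-z)e^{-z\ell}$ on $[0,1]$. This mean is $1/3$ at $\ell=0$, and it decreases in $\ell$ because its derivative is minus a variance. Integrating over $[\log(t/b),\log t]$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:kappa}
Let $L=\log(1/\alpha)$. Then $\kappa(\alpha)\le1+L/2$, and $\kappa(\alpha)\sim L/2$ as $\alpha\to0$. If $\alpha\le1/40$, the supremum in \eqref{eq:kappa} is unchanged when restricted to $e\alpha\le w<u<1$.
\end{lemma}

\begin{proof}
Put $a=u/\alpha$, $b=w/\alpha$, $G=\sqrt{\phi(a)}-\sqrt{\phi(b)}$ and $E=\sqrt{b\,\phi(a/b)}$. Since $\kl(u\|w)\ge\alpha E^2$, the ratio in \eqref{eq:kappa} is at most $G_+^2/E^2$. Let $J$ be the interval between $a$ and $b$. By \eqref{eq:deriv},
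\[
G\le\int_J\sqrt{\frac{R(t)}{4t}}\,dt,\qquad E=\int_J\sqrt{\frac{R(t/b)}{4t}}\,dt .
\]

\textbf{Case 1 ($b\le1$).} Here $R(t)\le R(t/b)$, so $G\le E$.

\textbf{Case 2 ($b>1$ and $a<b$).} If $a\ge1$, then $G\le0$. If $a<1$, then $G\le\sqrt{\phi(a)}\le E$, because $b\,\phi(a/b)$ increases in $b$ for $b\ge a$.

\textbf{Case 3 ($1<b<a$).} On $J$ we have $R(t/b)\ge2$ and $R(t)\le2+L$, and also $R(t)\le b^{1/3}R(t/b)$. Hence $G^2/E^2\le\min\{1+L/2,\ b^{1/3}\}$.

The three cases give $\kappa(\alpha)\le1+L/2$. They also show that pairs outside the range $e\alpha\le w<u$ have ratio at most $e^{1/3}<1.4$.

Now fix $w\in(\alpha,1)$ and let $u\downarrow w$. Since $\kl(u\|w)\sim(u-w)^2/(2w(1-w))$, equation \eqref{eq:deriv} gives
\[
\kappa(\alpha)\ge\tfrac12(1-w)R(w/\alpha).
\]
For large $L$, taking $w=1/L$ gives $\kappa(\alpha)\ge\frac12(1-1/L)(L-\log L)$, which proves the asymptotics. For $\alpha\le1/40$, taking $w=1/5$ gives $\kappa(\alpha)\ge0.4\,R(8)>1.4$, because $R(8)=8\log^28/(8\log8-7)>3.5$. The excluded pairs therefore do not affect the supremum.
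\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

The estimates on $\kappa$ are in Lemma~\ref{lem:kappa}, and optimality is proved in Appendix~\ref{app:sharp}. Clearly $F_\cS\le F$. For the remaining inequality we may assume $\varepsilon=\varepsilon(\cS)<\infty$.

Let $Q$ have support exactly $\alpha$. Define $q(x)=\mu(Q\cap S(x))/\mu(S(x))$, a weight of mass $\alpha$ that is constant on cells. Put $u=T1_Q$ and $w=Tq$.

\textbf{Step 1: Compare the posteriors.}
Let $\bar P$ be the joint law with marginal $\mu$ and conditionals $P_{S(x)}$. Then $\KL(P\|\bar P)=\varepsilon$, and $Y$ has law $\nu$ under $\bar P$. For Borel $E\subseteq\cY$,
\[
\bar P(X\in Q,\,Y\in E)=\sum_i\mu(Q\cap S_i)P_{S_i}(E)=\int q(x)K_x(E)\,d\mu(x)=\int_Ew\,d\nu .
\]
Data processing under $(x,y)\mapsto(1_Q(x),y)$ therefore gives $\int\kl(u\|w)\,d\nu\le\varepsilon$.

\textbf{Step 2: Compare the deviations.}
By \eqref{eq:kappa}, $\nu$-almost everywhere,
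\[
\sqrt{\phi(u/\alpha)}\le\sqrt{\phi(w/\alpha)}+\sqrt{\kappa(\alpha)\,\kl(u\|w)/\alpha}.
\]
This includes boundary values. If $w\in\{0,1\}$, finiteness of $\kl(u\|w)$ forces $u=w$. Otherwise the values $u\in\{0,1\}$ follow by continuity. Minkowski's inequality in $L^2(\nu)$ gives
\[
\sqrt{d(Q)}\le\sqrt{d(q)}+\sqrt{\kappa(\alpha)\varepsilon/\alpha}.
\]

\textbf{Step 3: Round to cells.}
This step uses the convexity argument of \cite{yang}. The cell-constant weights of mass $\alpha$ form a polytope, the intersection of $[0,1]^m$ with a hyperplane. The function $d$ is convex on it, so some vertex $q'$ has $d(q')\ge d(q)$. A vertex takes a value outside $\{0,1\}$ on at most one cell. Apply Lemma~\ref{lem:round}(b) with $U=\{q'=1\}$ and $D=\{0<q'<1\}$ to get $d(q')\le F_\cS(\alpha)$.

By Theorem~\ref{thm:main}(i), the supremum of $d(Q)$ over sets of support exactly $\alpha$ is $F(\alpha)$. This proves \eqref{eq:robust}. \qed

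\subsection{Proof of Theorem~\ref{thm:nested}}

The lower bound on $C$ is proved in Appendix~\ref{app:nestedlower}. For the upper bound, we first build nested whole sets that carry enough deviation at each scale, and then enlarge them to the required support.

\textbf{Step 1: A subadditive measure of deviation.}
For $z\ge-1$, Taylor's formula gives
\[
\phi(1+z)=z^2\omega(z),\qquad\omega(z)=\int_0^1\frac{1-r}{1+rz}\,dr.
\]
The function $\omega$ is decreasing, with $\omega(-1)=1$ and $\omega(0)=1/2$. Jensen's inequality gives $2\omega(z)\ge1/(1+z/3)$, so $\omega(1)\ge3/8$ and $2\omega(4/3)\ge9/13$. For $\beta>0$ and bounded functions $v$ on $\cY$ and $f$ on $\cX$, define
\[
[v]_\beta=\Big(\int v^2\,\omega(|v|/\beta)\,d\nu\Big)^{1/2},\qquad v_f=Tf-\int f\,d\mu,\qquad N_\beta(f)=[v_f]_\beta .
\]

The function $h(z)=z\sqrt{\omega(z/\beta)}=\beta\sqrt{\phi(1+z/\beta)}$ increases on $[0,\infty)$, while $h(z)/z$ decreases. Hence $h$ is subadditive, and Minkowski's inequality gives $[v+v']_\beta\le[v]_\beta+[v']_\beta$. Also, $[v]_\beta$ is nondecreasing in $|v|$ and in $\beta$, is at most $\|v\|_{L^2(\nu)}$, and satisfies $[cv]_{c\beta}=c[v]_\beta$ for $c>0$.

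A weight $q$ of mass $\beta$ has $\beta^2d(q)=\int v_q^2\,\omega(v_q/\beta)\,d\nu$. Since $\omega(|z|)\le\omega(z)\le\frac83\omega(|z|)$ for $z\ge-1$,
\begin{equation}\label{eq:compare}
N_{|q|}(q)\le|q|\sqrt{d(q)}\le\tfrac53N_{|q|}(q).
\end{equation}

The following inequality controls cancellation inside a small set. For all $\beta,\gamma>0$,
\begin{equation}\label{eq:cancel}
B\subseteq U,\quad\mu(U)\le\tfrac43\gamma\quad\Longrightarrow\quad N_\beta(B)\le N_\beta(U)+\tfrac54N_\gamma(B).
\end{equation}
To prove it, note that $-\mu(U)\le v_B\le T1_U=v_U+\mu(U)$. Therefore $|v_B|\le|v_U|+z$, where $z=\min\{|v_B|,\mu(U)\}$. Since $z\le\frac43\gamma$,
\[
[z]_\beta^2\le\frac12\int z^2\,d\nu\le\frac{[z]_\gamma^2}{2\omega(4/3)}\le\frac{13}9N_\gamma(B)^2 .
\]
As $13/9<(5/4)^2$, subadditivity gives \eqref{eq:cancel}.

\textbf{Step 2: Nested whole sets.}
For $j\ge1$, let $\alpha_j=2\cdot4^{-j}$, write $N_j$ for $N_{\alpha_j}$, and put
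\[
V_j=\sup\{N_j(A):A\text{ whole},\ \mu(A)\le\alpha_j\}.
\]
Fix whole sets $A_j$, possibly empty, with $\mu(A_j)\le\alpha_j$ and $N_j(A_j)\ge\frac9{10}V_j$. We construct whole sets $U_1\supseteq U_2\supseteq\cdots$ with
\begin{equation}\label{eq:core}
\mu(U_j)\le\tfrac43\alpha_j,\qquad N_j(U_j)\ge V_j/15 .
\end{equation}

First fix a depth $n$ and set $U_{n+1}=\emptyset$. For $j=n,n-1,\dots,1$, \emph{accept} $j$ if $N_j(U_{j+1}\cup A_j)\ge V_j/2$. Put $U_j=U_{j+1}\cup A_j$ if $j$ is accepted, and $U_j=U_{j+1}$ otherwise. The mass bound holds because $\sum_{i\ge j}\alpha_i=\frac43\alpha_j$. Accepted indices satisfy \eqref{eq:core}, and $n$ is accepted.

Suppose $j$ is rejected. Let $i$ be the least accepted index above $j$, so that $U:=U_j=U_{j+1}=U_i$. Put $B=U\setminus A_j$. Since $1_{A_j}=1_{U\cup A_j}-1_B$, rejection implies
\[
N_j(B)\ge\tfrac9{10}V_j-\tfrac12V_j=\tfrac25V_j.
\]
The sets $B\cap A_i$ and $B\setminus A_i\subseteq U_{i+1}$ are whole and have mass at most $\alpha_i$. Since $i$ was accepted and $\alpha_i<\alpha_j$,
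\[
N_i(B)\le2V_i\le4N_i(U)\le4N_j(U).
\]
Now \eqref{eq:cancel}, with $\beta=\alpha_j$ and $\gamma=\alpha_i$, gives $\frac25V_j\le N_j(B)\le6N_j(U)$. This proves \eqref{eq:core} for all $j\le n$.

To remove the depth limit, let $J_n$ be the set of indices accepted at depth $n$. Along a subsequence, the indicators of $J_n$ converge pointwise to that of some $J\subseteq\mathbb N$. Put $U_j=\bigcup_{i\in J,\,i\ge j}A_i$. Since $\sum_i\alpha_i<\infty$, the depth-$n$ versions of $U_j$ converge to this set in measure along the subsequence. Finally, $|N_j(A)-N_j(A')|\le\mu(A\triangle A')^{1/2}$, so \eqref{eq:core} passes to the limit.

\textbf{Step 3: Reaching the required support.}
Starting from $W_0=\cX$, we construct regular sets $W_j$ with
\begin{equation}\label{eq:pad}
U_j\subseteq W_j\subseteq W_{j-1},\qquad\mu(W_j)\ge\alpha_j,\qquad N_j(U_j)\le4\alpha_j\sqrt{d(W_j)}.
\end{equation}
At stage $j$ we have $U_j\subseteq W_{j-1}$ by induction. If $\mu(U_j)\ge\alpha_j$, take $W_j=U_j$ and use \eqref{eq:compare} and $\mu(U_j)\le\frac43\alpha_j$.

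Otherwise let $b=\alpha_j-\mu(U_j)>0$. There is a set $D\subseteq W_{j-1}\setminus U_j$ of mass at least $2b$ that is whole or lies inside one atom. For $j=1$, take $D=\cX\setminus U_1$. For $j>1$, the set $W_{j-1}\setminus U_j$ is regular and has mass at least $4\alpha_j-\mu(U_j)\ge4b$, so one of its two parts will do.

For $k=1,2$, define the weight $q_k=1_{U_j}+(kb/\mu(D))1_D$. Then $|q_1|=\alpha_j\le|q_2|\le2\alpha_j$ and $1_{U_j}=2q_1-q_2$. By subadditivity and \eqref{eq:compare},
\[
N_j(U_j)\le2N_j(q_1)+N_j(q_2)\le4\alpha_j\max_k\sqrt{d(q_k)}.
\]
Round the better weight by Lemma~\ref{lem:round}, using case (a) if $D$ is whole and case (b) if $D$ lies inside an atom. In both cases the result $W_j$ is regular and satisfies \eqref{eq:pad}.

\textbf{Step 4: Comparison with the optimum.}
Let $\alpha\in(\alpha_{j+1},\alpha_j]$ and $M=\max_{i\le j}V_i/\alpha_i$. Each $\beta\in[\alpha,1/2]$ lies in $(\alpha_i/4,\alpha_i]$ for some $i\le j$. Hence
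\begin{equation}\label{eq:M}
N_\beta(A)\le4\beta M\quad\text{whenever $\beta\in[\alpha,1/2]$, $A$ is whole and $\mu(A)\le\beta$.}
\end{equation}

Let $Q$ be regular with support $\alpha$. Write it as a disjoint union $A\cup S'$, where $A$ is whole and $S'$ lies in an atom $S$. By \eqref{eq:M}, $N_\alpha(A)\le4\alpha M$. We claim the same bound for $S'$, which we may assume has positive mass. Since $K_x$ is constant on $S$, we have $v_{S'}=(\mu(S')/\mu(S))v_S$.

If $\mu(S)\le\alpha$, then $N_\alpha(S')\le N_\alpha(S)\le4\alpha M$. Otherwise put $\beta=\min\{\mu(S),1/2\}$. The sets $S$ and $\cX\setminus S$ have the same value of $N_\beta$, and one of them has mass at most $\beta$. Thus
\[
N_\alpha(S')\le\big[(\alpha/\beta)v_S\big]_\alpha=(\alpha/\beta)N_\beta(S)\le4\alpha M .
\]

By \eqref{eq:compare}, $\sqrt{d(Q)}\le\frac53\cdot8M$. Theorem~\ref{thm:main}(i) then gives $\sqrt{F(\alpha)}\le\frac{40}3M$. By \eqref{eq:core} and \eqref{eq:pad}, $V_i/\alpha_i\le60\sqrt{d(W_i)}$. Therefore
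\[
\sqrt{F(\alpha)}\le800\max_{i\le j}\sqrt{d(W_i)},
\]
and every $W_i$ with $i\le j$ has support at least $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:plugin}}

Let $\beta=\mu(Q)\ge\alpha$ and $L=\log(1/\beta)$. On the closed positive quadrant, define
\[
\Psi(\rho\sin\theta,\rho\cos\theta)=\rho\sqrt{\beta\,\phi(u/\beta)},\qquad u=\sin^2\theta .
\]
In the interior and away from the ray $u=\beta$, equation \eqref{eq:deriv} gives
\[
|\nabla\Psi|^2=\beta\,\phi(u/\beta)+(1-u)R(u/\beta).
\]
By Lemma~\ref{lem:R}, this is at most $uL+(1-u)(2+L)$ when $u>\beta$, and at most $\beta+2$ when $u<\beta$. Since $\Psi$ is continuous, it is $\sqrt{3+L}$-Lipschitz on the quadrant.

Let $p_1,p_0$ be the densities of $P(X\in Q,Y\in\cdot)$ and $P(X\notin Q,Y\in\cdot)$ with respect to the sum $\lambda$ of the two target marginals. Define $\hat p_1,\hat p_0$ in the same way from $\hat P$. Then
\[
\sqrt{\beta\,d(Q)}=\|\Psi(\sqrt{p_1},\sqrt{p_0})\|_{L^2(\lambda)}.
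\]
The same formula holds under $\hat P$, where $Q$ also has support $\beta$. By Minkowski's inequality and data processing for the Hellinger distance,
\[
\beta\Big(\sqrt{d(Q)}-\sqrt{\hat d(Q)}\Big)^2\le(3+L)\sum_{k=0,1}\int\big(\sqrt{p_k}-\sqrt{\hat p_k}\big)^2d\lambda\le(3+L)H^2 .
\]
As $\beta\ge\alpha$, the first claim follows. For every feasible $Q$ we then have
\[
\sqrt{d(\hat Q)}\ge\sqrt{\hat d(\hat Q)}-\Delta\ge\sqrt{\hat d(Q)}-\Delta\ge\sqrt{d(Q)}-2\Delta,
\]
which gives the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:list}}

Write $P_i=P_{S_i}$ and $\pi_i=\mu(S_i)$. By divisibility, the measures $P(X\in Q,Y\in\cdot)$ fill the zonotope $Z=\sum_i[0,\pi_i]P_i$, which has dimension $r+1$. By Theorem~\ref{thm:main}(i), $F(\alpha)$ is the maximum of a convex function over the slice of $Z$ with total mass $\alpha$. It is attained at a vertex of the slice, and such a vertex lies on an edge of $Z$.

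The $P_i$ are distinct probability laws, so no two are parallel. Each edge is therefore $\sum_{i\in\mathcal I}\pi_iP_i+[0,\pi_k]P_k$, where $\mathcal I=\{i:\ell(P_i)>0\}$ for a linear functional $\ell$ that vanishes at $P_k$ and at no other $P_i$. We list these pairs $(\mathcal I,k)$.

For fixed $k$, the functionals vanishing at $P_k$ form an $r$-dimensional space. The set $\mathcal I$ is constant on each region cut out of it by the $m-1$ hyperplanes $\ell(P_i)=0$. By Schl\"afli's bound (see \cite{cover}), $n$ hyperplanes through the origin divide $\mathbb R^r$ into at most $2\sum_{l=0}^{r-1}\binom{n-1}{l}$ regions. Taking $n=m-1$ and summing over $k$ gives the result. \qed

\section{Sharpness of the results}\label{app:lower}

\subsection{An optimum need not exist without densities}\label{app:nonexist}

Let $X=(X_i)_{i\ge1}$ be independent uniform signs. Obtain $Y$ by flipping each $X_i$ independently with probability $1/(i+2)$. Since $d(\{X_i=1\})\to\log2$, we have $F(1/2)=\log2$.

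An optimal $Q$ would need $\mu(Q)=1/2$ and $T1_Q\in\{0,1\}$ almost everywhere, and hence $\|T1_Q\|_2=\|1_Q\|_2$. But $T$ multiplies every nonconstant Walsh character by a number in $(0,1)$. It therefore strictly decreases the $L^2$ norm of every nonconstant function, so no optimum exists.

\subsection{The constant in Theorem~\ref{thm:robust} is optimal}\label{app:sharp}

Fix $\alpha\le1/40$ and $e\alpha\le w<u<1$. Let $X$ be uniform on $[0,1]^2$, and let $Y$ be binary with $P(Y=1\mid X=x)=\eta g(x)$, where $\eta>0$ is small and
\[
g(x)=\begin{cases}u/\alpha,&x_1\le\alpha,\\[2pt] \dfrac{w(1-u)}{\alpha(1-w)},&\alpha<x_1\le\alpha/w,\\[6pt] 0,&x_1>\alpha/w.\end{cases}
\]
Then $\int g\,d\mu=1$. Form $\cS$ by cutting the square at $x_1=\alpha/w$, and into $n$ equal strips in the coordinate $x_2$. The mean of $g$ is $w/\alpha$ on each left cell and $0$ on each right cell.

For fixed $b>0$, we have $\kl(\eta a\|\eta b)=\eta b\,\phi(a/b)+O(\eta^2)$ uniformly over bounded $a\ge0$. Applying this within the left cells, and to the subgroup $\{x_1\le\alpha\}$, gives
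\[
\varepsilon(\cS)=\eta\,\kl(u\|w)+O(\eta^2),\qquad F(\alpha)\ge\eta\,\phi(u/\alpha)+O(\eta^2).
\]

The integral of $g$ over any cell is at most $1/n$. So every subgroup counted in $F_\cS(\alpha)$ has a mean of $g$ in $[0,(w+1/n)/\alpha]$. The convex function $\phi$ is largest at the right end of this interval, because $\phi(0)=\phi(e)$ and $w/\alpha\ge e$. Thus
\[
F_\cS(\alpha)\le\eta\,\phi\big((w+1/n)/\alpha\big)+O(\eta^2).
\]

Suppose \eqref{eq:robust} holds with a constant $\kappa'$. Letting $\eta\to0$ and then $n\to\infty$ shows that $\kappa'$ is at least the ratio in \eqref{eq:kappa} at $(u,w)$. By Lemma~\ref{lem:kappa}, $\kappa'\ge\kappa(\alpha)$. \qed

\subsection{Limits of nested families}\label{app:nestedlower}

In both examples, $X$ is uniform on $[0,1]$ and $P(Y=1\mid X=x)=\frac12+\eta g(x)$. The function $g$ is constant on each of three atoms $S_1,S_2,S_3$, and its value on $S_3$ is chosen so that $\int g\,d\mu=0$. Write $G(Q)=\int_Qg\,d\mu$. For fixed $g$ and uniformly in $Q$,
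\[
d(Q)=2\eta^2\big(G(Q)/\mu(Q)\big)^2\,(1+O(\eta^2)).
\]
Suppose a nested family achieves a factor $C<\rho^2$, and $\eta$ is small enough given $g$. Then for every set $A$ whose mass is an admissible threshold, the family contains a member $Q$ with
\begin{equation}\label{eq:serve}
\mu(Q)\ge\mu(A),\qquad\frac{|G(Q)|}{\mu(Q)}\ge\frac{|G(A)|}{\rho\,\mu(A)} .
\end{equation}
We say that $Q$ \emph{serves} $A$. In particular, $|G(Q)|\ge|G(A)|/\rho$. Below, $\rho$ is fixed and $\delta\to0$. In both examples, $G$ and the value of $g$ on $S_3$ stay bounded.

\textbf{The lower bound in Theorem~\ref{thm:nested}.}
Let $\tau=(1+\sqrt5)/2$ and suppose $\rho<\tau$. Take
\[
\mu(S_1)=\delta^2,\quad G(S_1)=1,\qquad\mu(S_2)=\delta,\quad G(S_2)=-\tau.
\]
Let $Q_1$ and $Q_2$ serve $S_1$ and $S_2$. By \eqref{eq:serve}, $\mu(Q_1)=O(\delta^2)$ and $\delta\le\mu(Q_2)=O(\delta)$, so $Q_1\subseteq Q_2$. The atoms $S_2$ and $S_3$ contribute only $O(\delta)$ to $G(Q_1)$. Hence $G(Q_1\cap S_1)\ge1/\rho-O(\delta)$, and so
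\[
-\tau+1/\rho-O(\delta)\le G(Q_2)\le1+O(\delta).
\]
Since $\tau-1/\rho<\tau-1/\tau=1$, we get $|G(Q_2)|\le1+O(\delta)$. For small $\delta$ this contradicts $|G(Q_2)|\ge\tau/\rho>1$. Therefore $C\ge\tau^2=(3+\sqrt5)/2$. \qed

\textbf{Proof of Remark~\ref{rem:large}.}
Let $\rho$ be arbitrary, and take
\[
\mu(S_1)=\delta^4,\quad G(S_1)=\delta,\qquad\mu(S_2)=\delta^2,\quad G(S_2)=1.
\]
Outside $S_1$ we have $|g|\le\delta^{-2}$. By \eqref{eq:serve}, a member serving $S_1$ has mass $O(\delta^3)$ and must meet $S_1$ in positive mass. A member $Q$ serving $S_2$ has mass between $\delta^2$ and $O(\delta^2)$, and $|G(Q)|\ge1/\rho$, so it must meet $S_2$. By nesting, $Q$ meets $S_1$ as well. Being regular, $Q$ contains all of $S_i$ for some $i\in\{1,2\}$.

Let $Q'$ serve $\cX\setminus S_i$. Then $Q'\supseteq Q\supseteq S_i$. Its complement $B$ is thus disjoint from $S_i$, has mass at most $\mu(S_i)$, and satisfies $|G(B)|=|G(Q')|\ge G(S_i)/\rho$. If $i=1$, however, then $|G(B)|\le\delta^2<\delta/\rho$. If $i=2$, then $|G(B)|\le\delta+O(\delta^2)<1/\rho$. Both cases are contradictions for small $\delta$. \qed

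\end{document}
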